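\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Pt}{\mathcal{P}_2}
\newcommand{\Pac}{\mathcal{P}_2^{\mathrm{ac}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}[1]{\operatorname{KL}(#1\,\|\,\pi)}
\newcommand{\FI}{\operatorname{FI}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp step-size conditions for\\one-step implicit sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

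\begin{abstract}
A one-step sampler can be trained by repeatedly pulling its output distribution towards a Langevin refinement of itself. \citet{pauline} introduced this method, OSIS, and analysed an idealised form with refinement time $h$ and step size $\eta$. For log-Sobolev targets whose energy has Hessian at least $-\kappa I$, they proved convergence when $\kappa h(1-\eta)<2$. We show that the deciding quantity is $\kappa h(1-\eta)^2$. As $\eta\to1$, OSIS converges geometrically when this quantity is below $2-o(1)$, and it can diverge on a smooth log-Sobolev target when the quantity is $2+o(1)$. Over the whole range $0<\eta<1$, the critical value of $\kappa h$ is of order $(1-\eta)^{-2}$. Our convergence proof applies to any update that reduces the training loss by a sufficient factor. For strongly log-concave targets, we remove the lower bound on $\eta$ from the known Wasserstein estimate and find the exact worst-case contraction factor in KL divergence.
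\end{abstract}

\section{Introduction}

\paragraph{The sampling problem.}
Bayesian posteriors and Boltzmann distributions are specified by an energy $\En:\R^d\to\R$, through a density
\begin{equation}
\pi(x)\propto e^{-\En(x)}
\end{equation}
whose normaliser is unknown. Markov chain Monte Carlo (MCMC) needs nothing more than the energy, but every independent draw costs a long simulation.

\paragraph{One-step amortised sampling.}
An amortised sampler pays this cost during training. The one-step implicit sampler (OSIS) of \citet{pauline} is a generator fitted to the result of running a chain from its own samples. Two parameters govern the idealised procedure: the time $h$ for which the chain runs, and the fraction $\eta$ of the way that the model then moves towards the refined distribution.

For $\eta=1$ the procedure reproduces the chain. For $\eta<1$ it stops on a straight segment between two distributions, and this segment may cross an energy barrier that the chain went around. The known guarantees restrict $(h,\eta)$ accordingly. They leave open whether a restriction is needed at all, and if so, which one.

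\paragraph{Our contributions.}
We begin with the main theorems of \citet{pauline}, which concern strongly log-concave targets:
\begin{enumerate}[label=(\arabic*),series=cont,nosep]
\item We find the exact worst-case KL contraction factor, and we prove Wasserstein convergence with no lower bound on the step size (Theorems~\ref{thm:kl} and~\ref{thm:w2}).
\end{enumerate}
Our principal results concern log-Sobolev targets with $\nabla^2\En\succeq-\kappa I$:
\begin{enumerate}[resume*=cont]
\item For $\eta>3/4$, we enlarge the range of convergence from $\kappa h<2/(1-\eta)$ to $\kappa h<2(2\eta-1)^2/(1-\eta)^2$. The result allows inexact updates and models without a density (Theorem~\ref{thm:lsi}).
\end{enumerate}
We then show that little room is left:
\begin{enumerate}[resume*=cont]
\item For every $\eta<1$, we construct a log-Sobolev target on which OSIS diverges (Theorem~\ref{thm:div}). This determines the critical value of $\kappa h$ up to an absolute constant for all $\eta$, and with the exact constant as $\eta\to1$ (Corollary~\ref{cor:threshold}).
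\end{enumerate}

\section{The method: Training on MCMC refinements}\label{sec:method}

\paragraph{Problem setting.}
Let $\Pt$ be the set of probability measures on $\R^d$ with finite second moment, equipped with the 2-Wasserstein distance $\W$, and let $\Pac$ be its absolutely continuous elements. For $\En\in C^2(\R^d)$, let $K^h\rho$ be the law at time $h$ of
\begin{equation}\label{eq:langevin}
\dd X_t=-\nabla\En(X_t)\,\dd t+\sqrt2\,\dd B_t,\qquad X_0\sim\rho .
\end{equation}

\paragraph{The idealised iteration.}
Given a model $\rho_k\in\Pac$, OSIS freezes $K^{h_k}\rho_k$ and takes a Wasserstein gradient step of size $\eta_k\in(0,1]$ on the loss $\frac12\W^2(\cdot,K^{h_k}\rho_k)$. With $T_k$ the optimal transport map from $\rho_k$ to $K^{h_k}\rho_k$, the result is
\begin{equation}\label{eq:osis}
\rho_{k+1}=\big((1-\eta_k)\Id+\eta_kT_k\big)_\#\rho_k .
\end{equation}
This measure lies on the geodesic from $\rho_k$ to $K^{h_k}\rho_k$ and again belongs to $\Pac$.

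\section{Connections and related work}\label{sec:related}

\paragraph{Connection to the original analysis.}
Fitting a generator to its own MCMC refinement goes back at least to \citet{li}. The guarantees for \eqref{eq:osis} are those of \citet[\S4.2]{pauline}, and we know of no stronger ones. With constant parameters and $\nabla^2\En\succeq\lambda I$, $\lambda>0$, they show that one step multiplies KL and $\W$ by at most
\begin{equation}\label{eq:old}
1-\eta(1-e^{-2\lambda h})\qquad\text{and}\qquad(1-\eta)(1+e^{-\lambda h})+e^{-\lambda h},
\end{equation}
respectively. The second factor is below one only if $\eta>2/(1+e^{\lambda h})$. For smaller steps their results control $\W$ only through the initial KL divergence. For log-Sobolev targets with $\nabla^2\En\succeq-\kappa I$ and finite initial KL divergence, they prove geometric convergence in KL and $\W$ if
\begin{equation}\label{eq:oldlsi}
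\kappa h(1-\eta)<2 .
\end{equation}
Their KL bounds rest on geodesic semiconvexity of KL, which we also use.

\paragraph{Connection to fixed-point and proximal methods.}
Iteration \eqref{eq:osis} is a Krasnoselskii--Mann iteration for $K^h$. Monotonicity of the residual in such iterations is classical \citep{ishikawa,goebel}, and our proof of \eqref{eq:w2fixed} is that argument applied to a strict contraction. Relative error criteria like \eqref{eq:inexact} originate in the proximal point literature \citep{rockafellar}. In Wasserstein space, \citet{dimarino} treat proximal steps for convex functionals with summable errors. We take the idea of measuring progress by a Moreau envelope from weakly convex optimisation \citep{davis}, and the gradient flow estimates from \citet{ags} and \citet{muratori}.

\paragraph{Connection to counterexamples in optimisation.}
Prescribing a trajectory and then interpolating a function along it is an established way to disprove convergence \citep{bolte,goujaud}. We prescribe whole arcs of a gradient flow, and we must also obtain a log-Sobolev inequality and account for noise and optimal transport. Two smoothing devices are borrowed: partial mollification of a convex function \citep{ghomi} and the regularised maximum \citep[Chapter~I]{demailly}. Our last step is a category argument of Banach--Steinhaus type. Divergence of moments caused by rare distant samples is known for Euler discretisations \citep{hutzenthaler,zhou}. In our example the drift is Lipschitz and the diffusion is integrated exactly.

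\section{Theoretical analysis of OSIS}\label{sec:theory}

\subsection{Setting}

The target is $\lambda$-strongly log-concave ($\lambda$-SLC) if $\nabla^2\En\succeq\lambda I$ with $\lambda>0$. It satisfies the log-Sobolev inequality with constant $\alpha>0$ ($\alpha$-LSI) if
\[
2\alpha\KL{\rho}\le\FI(\rho):=\int|\nabla\log(\rho/\pi)|^2\,\dd\rho\qquad\text{for all }\rho .
\]
For the iteration \eqref{eq:osis} we abbreviate
\[
\theta_k=1-\eta_k,\qquad r_k=1-\eta_k(1-e^{-\lambda h_k}),
\]
and we drop the index when the parameters are constant.

\subsection{Main results}

The convergence theorems are proved in Appendix~\ref{app:conv} and the divergence theorem in Appendix~\ref{app:div}.

\paragraph{Convergence for strongly log-concave targets.}
The first factor in \eqref{eq:old} can be lowered whenever $\eta<1$, and its best value is explicit.

\begin{theorem}[Exact KL contraction under $\lambda$-SLC $\pi$]\label{thm:kl}
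Let $\pi$ be $\lambda$-SLC. For all $h_k>0$ and $\eta_k\in(0,1]$,
\begin{equation}\label{eq:klsharp}
\KL{\rho_{k+1}}\le\max\{\theta_k,r_k^2\}\,\KL{\rho_k}.
\end{equation}
For $\pi=\N(0,1/\lambda)$ on $\R$, any constant parameters and any $N\ge1$, the supremum of $\KL{\rho_N}/\KL{\rho_0}$ over initial laws equals $\max\{\theta,r^2\}^N$.
\end{theorem}

\begin{theorem}[Wasserstein convergence for all step sizes]\label{thm:w2}
Let $\pi$ be $\lambda$-SLC, $\rho_0\in\Pac$ and $\eta_k\in(0,1]$. If $\bar h=\inf_kh_k>0$, then
\begin{equation}\label{eq:w2var}
\W^2(\rho_N,\pi)\le\frac{\prod_{k<N}r_k}{1-e^{-\lambda\bar h/2}}\,\W^2(\rho_0,\pi).
\end{equation}
If $h_k=h$ for all $k$, then also
\begin{equation}\label{eq:w2fixed}
\W(\rho_N,\pi)\le\frac{\prod_{k<N}r_k}{1-e^{-\lambda h}}\,\W(\rho_0,K^h\rho_0)
\le\coth(\lambda h/2)\Big(\prod_{k<N}r_k\Big)\W(\rho_0,\pi).
\end{equation}
The first inequality in \eqref{eq:w2fixed} is an equality when $\pi=\N(0,I/\lambda)$ and $\rho_0$ is a translate of $\pi$.
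\end{theorem}

\paragraph{Beyond strong log-concavity.}
An OSIS step multiplies the frozen loss by exactly $\theta^2$. This is the only property of the step that the next Wasserstein bound uses.

\begin{theorem}[Convergence under LSI and a quadratic step condition]\label{thm:lsi}
Let $\pi$ satisfy $\alpha$-LSI and $\nabla^2\En\succeq-\kappa I$ with $\kappa\ge0$. Fix $h>0$ and $\theta\in(0,1/4]$, put $\tau=\min\{h,2/\alpha\}$, and assume
\begin{equation}\label{eq:cond}
\kappa\tau\theta^2<2(1-2\theta)^2 .
\end{equation}
Define
\[
b=2\theta+\frac{\kappa\tau\theta^2}{2(1-2\theta)}<1,\qquad
C=b+(1-b)e^{-2\alpha(1-\theta)h}<1,\qquad
L=\frac\kappa2+\frac{2(1-2\theta)}{\theta\tau}.
\]
Let $(\rho_k)$ be any sequence in $\Pt$ such that
\begin{equation}\label{eq:inexact}
\W^2(\rho_{k+1},K^h\rho_k)\le\theta^2\,\W^2(\rho_k,K^h\rho_k)+\varepsilon_k^2 .
\end{equation}
Then for every $N\ge1$,
\begin{equation}\label{eq:lsiw2}
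\W^2(\rho_N,\pi)\le\frac5{2\alpha}\Big(C^N\min\big\{\KL{\rho_0},\,L\W^2(\rho_0,\pi)\big\}+L\sum_{k<N}C^{N-1-k}\varepsilon_k^2\Big).
\end{equation}
The OSIS iterates with $\eta=1-\theta$ satisfy \eqref{eq:inexact} with $\varepsilon_k=0$, and for them
\begin{equation}\label{eq:lsikl}
\KL{\rho_N}\le(2+\kappa\tau)\,C^N\,\KL{\rho_0}.
\end{equation}
\end{theorem}

For $\eta=0.99$, condition \eqref{eq:oldlsi} allows $\kappa h<200$, whereas \eqref{eq:cond} allows $\kappa h<19208$. If $\kappa\theta^2<\alpha(1-2\theta)^2$, every $h$ is allowed. As $\theta\to0$, the factor $C$ tends to the Langevin factor $e^{-2\alpha h}$.

The proof does not try to make KL decrease at every step. It shows that a Moreau envelope of KL decreases. At $\rho_{k+1}$ the envelope can be bounded using the nearby measure $K^h\rho_k$, at a price quadratic in $\theta$.

\paragraph{Divergence beyond the threshold.}
Neither the exponent of $\theta$ nor the leading constant $2$ in \eqref{eq:cond} can be improved.

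\begin{theorem}[Divergence of OSIS under LSI]\label{thm:div}
There is an absolute constant $C_0$ with the following property. Let $d\ge4$, $\eta\in(0,1)$ and $\kappa,h>0$ satisfy
\[
\kappa h\theta^2>2+C_0\theta^{1/4}.
\]
Then there are $\Lambda>1$ and $\En\in C^\infty(\R^d)$, with bounded Hessian and $\nabla^2\En\succeq-\kappa I$, such that $\pi$ satisfies an LSI and OSIS with parameters $(h,\eta)$ behaves as follows.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $N$, the supremum of $\W(\rho_N,\pi)/\W(\rho_0,\pi)$ over $\rho_0=\N(x,hI)$, $x\in\R^d$, is at least $\Lambda^N$.
\item For every $\nu$ in a dense $G_\delta$ subset of $\Pt$, the initial law $\rho_0=\nu*\N(0,hI)$ has finite KL divergence, and
\[
\limsup_{k\to\infty}\W(\rho_k,\pi)=\limsup_{k\to\infty}\KL{\rho_k}=\infty .
\]
\end{enumerate}
\end{theorem}

Let $H(\eta)$ be the supremum of the numbers $H$ such that $\kappa h<H$ implies $\W(\rho_k,\pi)\to0$ in every dimension, for every log-Sobolev target with $\nabla^2\En\succeq-\kappa I$ and every $\rho_0$ of finite KL divergence.

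\begin{corollary}[The critical refinement time]\label{cor:threshold}
For all $\eta\in(0,1)$,
\[
\max\{\tfrac12,\,2-8\theta\}\le\theta^2H(\eta)\le2+C_0\theta^{1/4}.
\]
Thus $H(\eta)\asymp(1-\eta)^{-2}$ uniformly in $\eta$, and $H(\eta)\sim2(1-\eta)^{-2}$ as $\eta\to1$.
\end{corollary}

The upper bound is Theorem~\ref{thm:div}. The lower bound is Theorem~\ref{thm:lsi} for $\theta\le1/4$ and \eqref{eq:oldlsi} for $\theta>1/4$.

\section{Practical considerations}

\paragraph{Inner optimisation.}
\citet{pauline} take several parameter updates after each refinement. Condition \eqref{eq:inexact} says how much these must achieve at the population level: for large $\kappa h$, it suffices to multiply the loss by slightly less than $2/(\kappa h)$. The updates need not follow a geodesic, and the generator may have a latent dimension below $d$.

\paragraph{Refinement kernel.}
Suppose that a numerical chain returns a law $\tilde\rho_k$ with $\W(\tilde\rho_k,K^h\rho_k)\le\delta$, and that training achieves $\W^2(\rho_{k+1},\tilde\rho_k)\le\frac12\theta^2\W^2(\rho_k,\tilde\rho_k)$. The triangle inequality gives \eqref{eq:inexact} with $\varepsilon_k^2=3\delta^2$. Under \eqref{eq:cond}, the resulting error is therefore bounded uniformly in the number of iterations.

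\paragraph{Small steps.}
Since $H(\eta)$ stays bounded as $\eta\to0$, a small step size does not by itself make a long refinement safe.

\section{Conclusion}

The worst-case stability of idealised OSIS on log-Sobolev targets is governed by $\kappa h(1-\eta)^2$, with critical value tending to $2$ as $\eta\to1$. For a fixed $\eta$ we have located the threshold only within a constant factor, and for $\eta\le3/4$ our lower bound on it is still that of \citet{pauline}. The counterexample needs $d\ge4$ and concerns $\W$ and KL. We do not know whether weak convergence can also fail, or what happens in lower dimensions.

\appendix

\section{Extended theoretical analysis}\label{app:conv}

\subsection{Additional notation and standard results}

Write $F(\rho)=\KL{\rho}$. Suppose that $\pi\in\Pt$ and $\nabla^2\En\succeq\lambda I$, where for now $\lambda$ may have either sign. We use the following published results.

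\paragraph{Convexity.}
Let $S_0,S_1$ be the optimal maps from $\rho\in\Pac$ to $\nu_0,\nu_1\in\Pt$. For $s\in[0,1]$,
\begin{equation}\label{eq:convex}
F\big(((1-s)S_0+sS_1)_\#\rho\big)\le(1-s)F(\nu_0)+sF(\nu_1)-\tfrac\lambda2s(1-s)\|S_0-S_1\|_{L^2(\rho)}^2 .
\end{equation}
This is convexity along generalised geodesics \citep[Propositions~9.3.2 and~9.3.9]{ags}. The case $S_0=\Id$ is geodesic convexity.

\paragraph{Gradient flow estimates.}
For $\rho\in\Pt$, the curve $\mu_t=K^t\rho$ is the gradient flow of $F$, and the squared slope of $F$ is $\FI$ \citep[\S10.4 and \S11.2]{ags}. It therefore has the following properties \citep[Theorem~3.5]{muratori}. It is continuous on $[0,\infty)$. On $(0,\infty)$ both $\mu_t$ and $F(\mu_t)$ are locally Lipschitz, and the squared metric speed equals $\FI(\mu_t)=-\frac{\dd}{\dd t}F(\mu_t)$ almost everywhere. The map $K^t$ is $e^{-\lambda t}$-Lipschitz for $\W$. If $F(\nu)<\infty$ and $m(t)=\int_0^te^{\lambda s}\,\dd s$, then
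\begin{gather}
\tfrac12\tfrac{\dd}{\dd t}\W^2(\mu_t,\nu)+\tfrac\lambda2\W^2(\mu_t,\nu)\le F(\nu)-F(\mu_t)\quad\text{for a.e. }t>0,\label{eq:evi}\\
e^{\lambda t}\W^2(\mu_t,\nu)+2m(t)\big(F(\mu_t)-F(\nu)\big)+m(t)^2\FI(\mu_t)\le\W^2(\rho,\nu)\quad\text{for all }t>0.\label{eq:apriori}
\end{gather}

\paragraph{Functional inequalities.}
A $\lambda$-SLC target satisfies $\lambda$-LSI \citep{bakry}. Under $\alpha$-LSI we have $F(K^t\rho)\le e^{-2\alpha t}F(\rho)$, as well as Talagrand's inequality $\frac\alpha2\W^2(\rho,\pi)\le F(\rho)$ \citep{otto}.

\paragraph{Moreau envelope.}
For $L>0$ define
\[
\M_L(\rho)=\inf_{\nu\in\Pt}\big\{F(\nu)+L\W^2(\rho,\nu)\big\}.
\]
Under $\alpha$-LSI,
\begin{equation}\label{eq:sandwich}
\frac{\W^2(\rho,\pi)}{2/\alpha+1/L}\le\M_L(\rho)\le\min\{F(\rho),\,L\W^2(\rho,\pi)\}.
\end{equation}
The upper bound comes from $\nu=\rho$ and $\nu=\pi$. The lower bound follows from Talagrand's inequality, the triangle inequality and Cauchy--Schwarz.

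\subsection{Proofs for strongly log-concave targets}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Drop the index from the parameters, assume $F(\rho_k)<\infty$, and put
\[
q=e^{-\lambda h},\qquad f=F(K^h\rho_k),\qquad c=\W(\rho_k,K^h\rho_k).
\]
Estimate \eqref{eq:apriori} with $t=h$ and $\nu=K^h\rho_k$, followed by the LSI, gives $c^2\ge2\lambda m(h)^2f$. Equivalently, $\frac\lambda2c^2\ge(q^{-1}-1)^2f$. By \eqref{eq:convex},
\[
F(\rho_{k+1})\le\theta F(\rho_k)+\eta\big[1-\theta(q^{-1}-1)^2\big]f .
\]
The right side is affine in $f$, and $0\le f\le q^2F(\rho_k)$. Its values at the two endpoints are $\theta F(\rho_k)$ and
\[
\big[\theta+\eta q^2-\eta\theta(1-q)^2\big]F(\rho_k)=(\theta+\eta q)^2F(\rho_k)=r^2F(\rho_k).
\]
This proves \eqref{eq:klsharp}.

Now let $\pi=\N(0,1/\lambda)$. If $\rho_0=\N(x,1/\lambda)$, then $\rho_N=\N(r^Nx,1/\lambda)$, so the ratio $r^{2N}$ is attained.

To approach $\theta^N$, let $\rho_0$ be $\pi$ conditioned on $\{|x|\ge a\}$. All $\rho_k$ and $K^h\rho_k$ are symmetric, so $T_k$ is odd and nondecreasing. In particular $|\theta x+\eta T_k(x)|\ge\theta|x|$ for $\rho_k$-almost every $x$. Thus $\rho_N$ is concentrated on $\{|x|\ge\theta^Na\}$, and Jensen's inequality gives
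\[
\frac{F(\rho_N)}{F(\rho_0)}\ge\frac{-\log\pi(|x|\ge\theta^Na)}{-\log\pi(|x|\ge a)}\longrightarrow\theta^N\qquad(a\downarrow0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w2}]
Put $t=\bar h/2$ and $L=1/(2m(t))$. By \eqref{eq:apriori}, $F(K^t\rho)\le\M_L(\rho)$ for every $\rho$. Since $h_k-t\ge h_k/2$, it follows that
\[
F(K^{h_k}\rho_k)\le e^{-\lambda h_k}\M_L(\rho_k).
\]
Given $\nu$ with $F(\nu)<\infty$, let $S$ be the optimal map from $\rho_k$ to $\nu$, and set $\nu^+=(\theta_kS+\eta_kT_k)_\#\rho_k$. Coupling through $\rho_k$ gives $\W(\rho_{k+1},\nu^+)\le\theta_k\W(\rho_k,\nu)$. Using $\nu^+$ in the definition of $\M_L(\rho_{k+1})$ and applying \eqref{eq:convex}, we obtain
\[
\M_L(\rho_{k+1})\le\theta_kF(\nu)+\eta_kF(K^{h_k}\rho_k)+\theta_k^2L\W^2(\rho_k,\nu).
\]
Bound $\theta_k^2$ by $\theta_k$ and take the infimum over $\nu$. This yields $\M_L(\rho_{k+1})\le r_k\M_L(\rho_k)$. Now \eqref{eq:w2var} follows from \eqref{eq:sandwich}, because $1+2L/\lambda=1/(1-e^{-\lambda t})$.

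For constant $h$, put $q=e^{-\lambda h}$ and $c_k=\W(\rho_k,K^h\rho_k)$. As $\rho_{k+1}$ lies on the geodesic,
\[
c_{k+1}\le\W(\rho_{k+1},K^h\rho_k)+\W(K^h\rho_k,K^h\rho_{k+1})\le\theta_kc_k+q\eta_kc_k=r_kc_k .
\]
From $\W(K^h\rho_k,\pi)\le q\W(\rho_k,\pi)$ we also get
\[
(1-q)\W(\rho_k,\pi)\le c_k\le(1+q)\W(\rho_k,\pi).
\]
Together these prove \eqref{eq:w2fixed}. For the Gaussian translate with mean $x$, we have $c_0=(1-q)|x|$ and $\W(\rho_N,\pi)=|x|\prod_{k<N}r_k$.
\end{proof}

\subsection{Proofs for log-Sobolev targets}

We use the notation of Theorem~\ref{thm:lsi}, take $\lambda=-\kappa$, and set $\beta=(1-2\theta)/\tau$. Then
\begin{equation}\label{eq:constants}
\beta\ge\frac1{2\tau}\ge\frac1{2h},\qquad L=\frac\kappa2+\frac{2\beta}\theta,\qquad L\theta^2=b\beta .
\end{equation}

\begin{lemma}[One refinement and the Moreau envelope]\label{lem:key}
For every $\rho\in\Pt$,
\begin{align}
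F(K^h\rho)&\le e^{-2\alpha(1-\theta)h}\M_L(\rho),\label{eq:key1}\\
F(K^h\rho)+\beta\,\W^2(\rho,K^h\rho)&\le\M_L(\rho).\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mu_t=K^t\rho$. We first record that, for $0<s\le h$,
\begin{equation}\label{eq:length}
\W^2(\mu_s,\mu_h)\le\tau\big(F(\mu_s)-F(\mu_h)\big).
\end{equation}
Indeed, $\W(\mu_s,\mu_h)\le\int_s^h\sqrt{\FI(\mu_t)}\,\dd t$, and Cauchy--Schwarz gives the bound with constant $h$. For the constant $2/\alpha$ we argue as \citet{otto}. While $F(\mu_t)>0$, the LSI gives
\[
\sqrt{\FI(\mu_t)}\le-\sqrt{2/\alpha}\,\tfrac{\dd}{\dd t}\sqrt{F(\mu_t)},
\]
and the curve is constant once $F$ vanishes. Integrate and use $(\sqrt x-\sqrt y)^2\le x-y$ for $x\ge y\ge0$.

Fix $\nu$ with $F(\nu)<\infty$ and write
\[
D_t=\W(\mu_t,\nu),\qquad g_t=F(\mu_t)-F(\nu),\qquad c=\W(\rho,\mu_h).
\]
Since $1/m(t)\le\kappa+1/t$, estimates \eqref{eq:apriori} and \eqref{eq:constants} give
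\begin{equation}\label{eq:early}
g_{\theta h}\le\Big(\frac\kappa2+\frac1{2\theta h}\Big)D_0^2\le\Big(\frac\kappa2+\frac\beta\theta\Big)D_0^2\le LD_0^2 .
\end{equation}
Hence $F(\mu_{\theta h})\le\M_L(\rho)$. Decay of $F$ over the remaining time $(1-\theta)h$ proves \eqref{eq:key1}.

For \eqref{eq:key2} we must show $g_h+\beta c^2\le LD_0^2$. Consider
\[
Z=\{t\in(0,h]:g_t\le\tfrac\kappa2D_t^2\}.
\]
By \eqref{eq:evi}, $\frac{\dd}{\dd t}D_t^2\le0$ for almost every $t\in(0,h]\setminus Z$.

Suppose first that $Z$ is empty. Then $D_h\le D_0$, so $c\le2D_0$ and $\beta c^2\le4\beta D_0^2\le(\beta/\theta)D_0^2$. Since $g_h\le g_{\theta h}$, the middle bound in \eqref{eq:early} gives the claim.

Otherwise let $t_0=\inf Z$, so that $D_{t_0}\le D_0$, and let $\ell=\W(\mu_{t_0},\mu_h)$. Apply \eqref{eq:length} at times $s\in Z$ tending to $t_0$. By continuity of the curve,
\[
\ell^2\le\tau\big(\tfrac\kappa2D_0^2-g_h\big).
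\]
The triangle inequality gives $c\le D_0+D_{t_0}+\ell\le2D_0+\ell$. By Cauchy--Schwarz with weights $2\theta$ and $1-2\theta$,
\[
\beta c^2\le\beta\Big(\frac{4D_0^2}{2\theta}+\frac{\ell^2}{1-2\theta}\Big)=\frac{2\beta}\theta D_0^2+\frac{\ell^2}\tau\le LD_0^2-g_h .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
Condition \eqref{eq:cond} is equivalent to $b<1$. Put $c_k=\W(\rho_k,K^h\rho_k)$ and $V_k=F(K^h\rho_k)+b\beta c_k^2$. Adding $1-b$ times \eqref{eq:key1} to $b$ times \eqref{eq:key2} gives $V_k\le C\M_L(\rho_k)$. Choose $\nu=K^h\rho_k$ in the definition of $\M_L(\rho_{k+1})$. By \eqref{eq:inexact} and $L\theta^2=b\beta$,
\[
\M_L(\rho_{k+1})\le V_k+L\varepsilon_k^2\le C\M_L(\rho_k)+L\varepsilon_k^2 .
\]
Iterate and apply \eqref{eq:sandwich}. Since $L\ge4/\tau\ge2\alpha$, this proves \eqref{eq:lsiw2}.

For the OSIS iterates we have now shown $V_k\le C^{k+1}F(\rho_0)$. As $b\beta\ge\theta/\tau$, inequality \eqref{eq:convex} gives
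\[
F(\rho_{k+1})\le\theta F(\rho_k)+F(K^h\rho_k)+\tfrac\kappa2\theta c_k^2
\le\theta F(\rho_k)+\big(1+\tfrac{\kappa\tau}2\big)C^{k+1}F(\rho_0).
\]
Because $\theta\le b/2\le C/2$, induction yields \eqref{eq:lsikl}.
\end{proof}

\section{Construction of a divergent target}\label{app:div}

Replacing $\En$ by $\En(\cdot/\sqrt h)$ turns an example with refinement time $1$ into one with refinement time $h$. It dilates all laws by $\sqrt h$ and divides the Hessian by $h$. We may therefore take $h=1$.

We first find a periodic family of arcs such that averaging the ends of each arc gives the start of the next. We then make geometrically growing copies of these arcs into gradient flow lines of a log-Sobolev energy. Finally we show that a small distant mass follows them under OSIS.

\subsection{Ladders}

\begin{definition}[Ladder]
A \emph{$\kappa_0$-ladder} in $\R^n$ is a pair $(S,\gamma)$. Here $S$ is an affine isometry whose linear part $O$ fixes a unit vector $e$, with $\ip{Sx-x}{e}=a>0$ for all $x$. The curve $\gamma:J\to\R^n$ is smooth, $\gamma'\ne0$, and $J$ is a compact interval containing $[0,1]$ in its interior. With $u(t)=1+\int_t^1|\gamma'|^2$, we require:
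\begin{enumerate}[label=(L\arabic*),nosep]
\item $(k,t)\mapsto S^k\gamma(t)$ is injective on $\mathbb Z\times J$;
\item $\theta\gamma(0)+\eta\gamma(1)=S\gamma(0)$;
\item for all $k\in\mathbb Z$ and $s,t\in J$,
\[
u(t)-u(s)+\ip{\gamma'(s)}{S^k\gamma(t)-\gamma(s)}\ge-\tfrac{\kappa_0}2|S^k\gamma(t)-\gamma(s)|^2 .
\]
\end{enumerate}
\end{definition}

\begin{lemma}[Existence of ladders]\label{lem:ladder}
For every $\eta\in(0,1)$ and $n\ge3$, there is a $\kappa_0$-ladder in $\R^n$ with $\kappa_0\theta^2=2+C_0\theta^{1/4}$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
A ladder extends to higher dimensions by letting $S$ act as the identity on the new coordinates. We use a planar staircase for $\theta\le1/4$ and a spiral in $\R^3$ otherwise. All implied constants are absolute.

\emph{The case $\theta\le1/4$.} Put $\ell=\theta^{5/4}$ and $J=[-\ell,1+\ell]$. Choose a smooth $f:\R\to[0,1]$ that vanishes outside $(0,1)$, equals $1$ on $[\ell,1-\ell]$, and has $f'=O(\ell^{-1})$ and $f''=O(\ell^{-2})$. Set
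\[
\gamma(t)=(t,-\theta f(t)),\qquad S(p,q)=(q+\eta,p),\qquad e=(1,1)/\sqrt2 .
\]
Then (L2) holds, and
\[
|\gamma'|=O(\theta^{-1/4}),\qquad|\gamma''|=O(\theta^{-3/2}),\qquad\int_J|\gamma'|^2=1+O(\theta^{3/4}).
\]
Write $D=|S^k\gamma(t)-\gamma(s)|$. For $k=0$ we have $D\ge|t-s|$, and the left side of (L3) equals
\[
\int_s^t\ip{\gamma'(s)-\gamma'(v)}{\gamma'(v)}\,\dd v=O(\theta^{-7/4})D^2 .
\]

For $k\ne0$ we claim that $D\ge\theta-\ell$. Since $S$ is an isometry, it is enough to treat $k\ge1$. If $k\ge2$, the second coordinates of the two points differ by at least $\eta-\theta\ge1/2$. If $k=1$, the point $S\gamma(t)=(\eta-\theta f(t),t)$ lies in $[\eta-\theta,\eta]\times[-\ell,\infty)$, and there are three cases:
\begin{itemize}[nosep]
\item for $s\le\ell$, the first coordinates differ by at least $\eta-\theta-\ell\ge\theta-\ell$;
\item for $\ell\le s\le1-\ell$, the second coordinates differ by at least $\theta-\ell$;
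\item for $s\ge1-\ell$, the first coordinates differ by at least $\theta-\ell$.
\end{itemize}
This proves the claim and (L1). For $k\neq0$, the left side of (L3) is therefore at least
\[
-D^2\Big[\frac{1+O(\theta^{3/4})}{(\theta-\ell)^2}+\frac{O(\theta^{-1/4})}{\theta-\ell}\Big]=-\frac{1+O(\theta^{1/4})}{\theta^2}D^2 .
\]
Thus (L3) holds with $\kappa_0\theta^2=2+O(\theta^{1/4})$.

\emph{The case $\theta>1/4$.} It suffices to find a ladder with $\kappa_0=O(1)$. On $\R\times\mathbb C$ let $G_\sigma(z,v)=(z+\sigma,e^{i\sigma}v)$, and take $S=G_\eta$ and $e=(1,0)$. The number $\zeta=(e^{i\eta}-\theta)/\eta$ has positive imaginary part, and
\[
|\zeta|^2=1+2\theta(1-\cos\eta)/\eta^2\in[1.2,\,2].
\]
So $\zeta=\exp(p-i\omega)$ with $p\in[0.09,0.35]$ and $\omega\in(3,7)$. On $J=[-1,2]$ define $\gamma=(z,v)$ by
\[
v(t)=v_0\exp((p-i\omega)t),\qquad z(t)=\omega\int_0^t|v|^2,
\]
where $v_0>0$ is chosen so that $z(1)=1$. Then $v_0$ is bounded above and below by positive absolute constants. Also $\theta\gamma(0)+\eta\gamma(1)=(\eta,v_0e^{i\eta})$, which is (L2).

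Fix $s\in J$ and consider, for $(\sigma,t)\in\R\times J$,
\[
\Psi(\sigma,t)=u(t)-u(s)+\ip{\gamma'(s)}{G_\sigma\gamma(t)-\gamma(s)}.
\]
At $(0,s)$ we have $\Psi=\partial_t\Psi=0$ and
\[
\partial_\sigma\Psi=\ip{\gamma'(s)}{(1,iv(s))}=z'(s)-\omega|v(s)|^2=0 .
\]
The second derivatives of $\Psi$ are $O(1)$ on $\R\times J$, so $\Psi=O(\sigma^2+|t-s|^2)$.

Put $D=|G_\sigma\gamma(t)-\gamma(s)|$. From $D\ge\big||v(t)|-|v(s)|\big|$ we get $|t-s|=O(D)$. Then $|\sigma|\le D+|z(t)-z(s)|=O(D)$. Taking $\sigma=k\eta$ gives (L1), and (L3) with $\kappa_0=O(1)$.
\end{proof}

\subsection{From a ladder to a log-Sobolev energy}

\begin{lemma}[An energy with an escaping orbit]\label{lem:energy}
Suppose that there is a $\kappa_0$-ladder in $\R^{d-1}$, and let $\kappa>\kappa_0>0$. Then there is $\En\in C^\infty(\R^d)$ with bounded Hessian, $\nabla^2\En\succeq-\kappa I$ and $\nabla\En(0)=0$, such that $\pi$ satisfies an LSI. Moreover, let $\phi$ be the time-one map of $\dot y=-\nabla\En(y)$. There are $\Lambda>1$, $c_*>0$ and nonzero points $(x_j)_{j\ge0}$ with
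\begin{equation}\label{eq:orbit}
x_{j+1}=\theta x_j+\eta\phi(x_j),\qquad|x_j|=\Lambda^j|x_0|,\qquad\ip{x_j}{\phi(x_j)}=c_*\Lambda^{2j}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\kappa_0<\kappa_1<\kappa_2<\kappa$ and put $\Gamma=\gamma([0,1])$. Note that $u\ge1$ on $[0,1]$.

\emph{Step 1: one arc.} We construct a smooth $P:\R^{d-1}\to\R$, tending to $-\infty$ at infinity, such that $\nabla^2P\succeq-\kappa_2I$ and
\begin{equation}\label{eq:hill}
P(\gamma(t))=u(t),\qquad\nabla P(\gamma(t))=-\gamma'(t),\qquad P(S^k\gamma(t))<u(t)
\end{equation}
for $t\in[0,1]$ and $k\neq0$. Start from $\tilde P=\max_{s\in J}q_s$, where
\[
q_s(x)=u(s)-\ip{\gamma'(s)}{x-\gamma(s)}-\tfrac{\kappa_1}2|x-\gamma(s)|^2 .
\]
The function $\tilde P+\frac{\kappa_1}2|\cdot|^2$ is convex, and $\tilde P$ tends to $-\infty$. By (L3),
\[
q_s(S^k\gamma(t))\le u(t)-\tfrac12(\kappa_1-\kappa_0)|S^k\gamma(t)-\gamma(s)|^2 .
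\]
With (L1), this gives the strict inequalities in \eqref{eq:hill} for $\tilde P$. It also shows that at $x=\gamma(t)\in\Gamma$ the maximum is attained only at the interior point $s=t$, where $\partial_s^2q_s(x)\le-(\kappa_1-\kappa_0)|\gamma'(t)|^2<0$. By compactness of $J$ and the implicit function theorem, the maximiser is unique and smooth in $x$ on a neighbourhood $U$ of $\Gamma$. So $\tilde P$ is smooth on $U$ and satisfies \eqref{eq:hill}.

Take $\chi\in C_c^\infty(U)$ equal to $1$ near $\Gamma$, let $\tilde P_\epsilon$ be a standard mollification of $\tilde P$, and set
\[
P=\tilde P_\epsilon+\chi(\tilde P-\tilde P_\epsilon).
\]
The first term has Hessian at least $-\kappa_1I$, and the second tends to $0$ in $C^2$ as $\epsilon\to0$. Near $\Gamma$ we have $P=\tilde P$. Outside a ball independent of $\epsilon\le1$ we have $P<0$, and only finitely many arcs $S^k\Gamma$ meet this ball. The strict inequalities thus survive for small $\epsilon$, by locally uniform convergence.

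\emph{Step 2: an extra coordinate.} This coordinate will rule out critical points. Let $\psi:\R\to\R$ be smooth and nondecreasing, with $\psi(w)=w$ for $w\le-1$ and $\psi(w)=0$ for $w\ge0$. Let $g\ge0$ be smooth on $\R^{d-1}$, constant outside a compact set, and zero exactly on $\Gamma$. Define
\[
\hat P(x,w)=P(x)+\sigma\big(\psi(w)+g(x)\arctan w\big),
\]
with $\sigma>0$ so small that $\nabla^2\hat P\succeq-\kappa I$. Then $\hat P$ is bounded above, $\hat P(\cdot,0)=P$, and $\nabla\hat P(\gamma(t),0)=(-\gamma'(t),0)$ for $t\in[0,1]$. Since $\nabla g=0$ on $\Gamma$,
\begin{equation}\label{eq:monotone}
\partial_w\hat P\ge0\ \text{ everywhere},\qquad\partial_w\hat P>0\ \text{ if }x\notin\Gamma,\qquad\nabla_x\hat P\ne0\ \text{ if }x\in\Gamma .
\end{equation}
For some $R$, the set $\Omega=\{\hat P\ge-1\}$ is contained in $\{|x|\le R,\ w\ge-R\}$.

\emph{Step 3: replacing the isometry by a dilation.} For $\Lambda>1$ put
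\[
Ax=S\gamma(0)+\Lambda O(x-\gamma(0)).
\]
Then $A\gamma(0)=S\gamma(0)$, and $A\to S$ as $\Lambda\downarrow1$. The unique fixed point $o$ of $A$ satisfies
\[
\ip oe=\ip{\gamma(0)}e-\frac a{\Lambda-1}\longrightarrow-\infty .
\]
For $\Lambda$ close to $1$ we therefore have
\begin{equation}\label{eq:far}
\ip{x-o}e+w>0\ \text{ on }\Omega,\qquad c_*:=\ip{\gamma(0)-o}{\gamma(1)-o}>0 .
\end{equation}
We can also choose $\Lambda$, and then $\delta\in(0,1)$, so that
\begin{equation}\label{eq:separate}
P(A^m\gamma(t))+\delta<\Lambda^{2m}(u(t)-\delta)\qquad\text{for all }m\in\mathbb Z\setminus\{0\},\ t\in[0,1].
\end{equation}
To see this, fix $m_0$ such that $\ip{S^{m_0}x}e>R$ and $\ip{S^{-m_0}x}e<-R$ for $x\in\Gamma$. The same holds for $A$ when $\Lambda$ is close to $1$. For $x\in\Gamma$, the quantity $\ip{A^mx-o}e=\Lambda^m\ip{x-o}e$ increases with $m$, by \eqref{eq:far}. So $|A^mx|>R$ and $P(A^mx)<-1$ whenever $|m|\ge m_0$, which gives \eqref{eq:separate} for these $m$. The finitely many remaining $m$ are covered by \eqref{eq:hill} and continuity.

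\emph{Step 4: the energy.} Translate all objects so that $o=0$, and extend $A$ to points $y=(x,w)$ by $Ay=(\Lambda Ox,\Lambda w)$. Define
\[
Q(y)=\epsilon_0\big(|x|^2+(\ip xe+w)^2\big),\qquad P_k(y)=\Lambda^{2k}\hat P(A^{-k}y),
\]
with $\epsilon_0>0$ so small that $Q<1-\delta$ on $\Gamma\times\{0\}$. The form $Q$ is positive definite, $Q(Ay)=\Lambda^2Q(y)$, and $\nabla^2P_k\succeq-\kappa I$. Let $\xi_k$ be i.i.d.\ random variables with a smooth density supported in $[-\delta,\delta]$, and set
\begin{equation}\label{eq:energy}
\En(y)=\mathbb E\max\Big\{Q(y),\ \sup_{k\ge0}\big(P_k(y)+\Lambda^{2k}\xi_k\big)\Big\}.
\end{equation}

The set $\mathcal C=\{\hat P+\delta\ge Q\}$ is compact and lies in $\Omega$, so it omits $0$ by \eqref{eq:far}. The $k$th term can attain the maximum only on $A^k\mathcal C$, and every bounded set meets finitely many of these sets. Locally, $\En-Q$ is thus a function of finitely many differences $P_k-Q$, namely the convolution of $\max\{0,t_1,\dots,t_m\}$ with a smooth compactly supported density. Hence $\En$ is smooth. Maxima and averages preserve convexity of $(\cdot)+\frac\kappa2|y|^2$, so $\nabla^2\En\succeq-\kappa I$. Also $\En\ge Q$, with equality near $0$. Ties in \eqref{eq:energy} have probability zero, so
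\begin{equation}\label{eq:gradient}
\nabla\En=p_Q\nabla Q+\sum_{k\ge0}p_k\nabla P_k,
\end{equation}
where $p_Q(y)$ and $p_k(y)$ are the probabilities that the corresponding terms attain the maximum.

\emph{Step 5: the orbit.} For $j\ge0$ and $t\in[0,1]$ let $\gamma_j(t)=A^j(\gamma(t),0)$. At this point the $j$th term is at least $\Lambda^{2j}(u(t)-\delta)$. It exceeds $Q$ by the choice of $\epsilon_0$, and it exceeds the $k$th term for $k\neq j$ by \eqref{eq:separate} with $m=j-k$. So $p_j=1$ on $\gamma_j$. In particular, the arcs $A^j\Gamma$ are disjoint, and
\[
\nabla\En(\gamma_j(t))=\nabla P_j(\gamma_j(t))=(-\Lambda^jO^j\gamma'(t),0)=-\gamma_j'(t).
\]
Put $x_j=\gamma_j(0)$. Then $\phi(x_j)=\gamma_j(1)$, and \eqref{eq:orbit} follows from (L2) and \eqref{eq:far}.

\emph{Step 6: the log-Sobolev inequality.} We claim that $\nabla\En(y)\ne0$ for $y=(x,w)\ne0$. If all $p_k(y)$ vanish, then $\nabla\En(y)=\nabla Q(y)\ne0$. Otherwise $y\in A^k\Omega$ for some $k$, and $\partial_wQ(y)>0$ by \eqref{eq:far}. Suppose that $\partial_w\En(y)=0$. By \eqref{eq:monotone} and \eqref{eq:gradient}, $p_Q(y)=0$, and $x\in A^k\Gamma$ for every $k$ with $p_k(y)>0$. These arcs are disjoint, so there is only one such $k$. Then $\nabla_x\En(y)=\nabla_xP_k(y)\ne0$, proving the claim.

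Shifting the index in \eqref{eq:energy} shows that $\En(Ay)=\Lambda^2\En(y)$ for $y\notin A^{-1}\mathcal C$, and hence for all large $|y|$. By compactness of an annulus, $\nabla^2\En$ is bounded and $|\nabla\En(y)|/|y|$ is bounded away from zero for large $|y|$. Consequently, for some $c>0$,
\[
\tfrac12|\nabla\En(y)|^2-\Delta\En(y)\ge c|y|^2\qquad\text{for all large }|y|.
\]
By \citet[Corollary~2.1]{cgw}, this condition and a lower bound on the Hessian imply an LSI for $\pi$.
\end{proof}

\subsection{From the orbit to divergence of OSIS}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Take the energy given by Lemmas~\ref{lem:ladder} and~\ref{lem:energy}, and write $\Phi$ for the map $\rho_k\mapsto\rho_{k+1}$. Since $\nabla\En$ is Lipschitz, Gr\"onwall's inequality gives a constant $C_1$ such that every solution of \eqref{eq:langevin} satisfies, pathwise,
\begin{equation}\label{eq:gronwall}
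|X_1-\phi(x)|\le C_1\Big(|X_0-x|+\sup_{t\le1}|B_t|\Big)\qquad\text{for all }x\in\R^d .
\end{equation}

\emph{Part (a).} By \eqref{eq:orbit} and Minkowski's inequality,
\[
\W(\Phi\rho,\delta_{x_{j+1}})\le\theta\,\W(\rho,\delta_{x_j})+\eta\,\W(K^1\rho,\delta_{\phi(x_j)}).
\]
Start from $\rho_0=\N(x_n,I)$. By \eqref{eq:gronwall} and induction, $\W(\rho_N,\delta_{x_{n+N}})$ is bounded independently of $n$. Thus $\W(\rho_N,\pi)/\W(\rho_0,\pi)\to\Lambda^N$ as $n\to\infty$.

\emph{Part (b): a small distant mass follows the orbit.} Fix $\epsilon\in(0,1)$. Say that a sequence of laws $(\mu_n)$ \emph{carries} a sequence of points $(a_n)$ if $\mu_n$ is the law of $U_n+a_n\mathbf 1_{G_n}$, where the events $G_n$ have probability $\epsilon\Lambda^{-2n}$ and the family $(|U_n|^2)$ is uniformly integrable. No independence is required. We claim that, for fixed $k$,
\begin{equation}\label{eq:carry}
(\mu_n)\subset\Pac\text{ carries }(x_{n+k})_n\quad\Longrightarrow\quad(\Phi\mu_n)\text{ carries }(x_{n+k+1})_n .
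\end{equation}

Put $a_n=x_{n+k}$ and $b_n=\phi(a_n)$. Both are $O(\Lambda^n)$. Apply \eqref{eq:gronwall} with $x=a_n\mathbf 1_{G_n}$. Since $\phi(0)=0$, it shows that $(K^1\mu_n)$ carries $(b_n)$. By the gluing lemma, we can realise the optimal coupling of $\mu_n$ and $K^1\mu_n$ as
\[
Y_n=U_n+a_n\mathbf 1_{G_n},\qquad Y_n'=U_n'+b_n\mathbf 1_{G_n'},
\]
with both representations as in the definition. Let $s_n=\mathbb P(G_n\setminus G_n')=\mathbb P(G_n'\setminus G_n)$.

Suppose that $s_n\Lambda^{2n}$ is bounded away from zero along a subsequence. By uniform integrability, the conditional mean of $|U_n|^2+|U_n'|^2$ on either of these two events is $o(1)/s_n=o(\Lambda^{2n})$. The support of the optimal plan therefore contains pairs of the form
\[
\big(a_n+o(\Lambda^n),\ o(\Lambda^n)\big)\qquad\text{and}\qquad\big(o(\Lambda^n),\ b_n+o(\Lambda^n)\big).
\]
Any two pairs $(y,y')$ and $(z,z')$ in this support satisfy $\ip{y-z}{y'-z'}\ge0$. Hence $\ip{a_n}{b_n}\le o(\Lambda^{2n})$, contradicting \eqref{eq:orbit}.

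So $s_n\Lambda^{2n}\to0$, and $b_n(\mathbf 1_{G_n'}-\mathbf 1_{G_n})\to0$ in $L^2$. The law $\Phi\mu_n$ is that of
\[
\theta Y_n+\eta Y_n'=\big[\theta U_n+\eta U_n'+\eta b_n(\mathbf 1_{G_n'}-\mathbf 1_{G_n})\big]+x_{n+k+1}\mathbf 1_{G_n},
\]
and the squared norms of the bracketed terms are uniformly integrable. This proves \eqref{eq:carry}.

\emph{Part (b): the category argument.} For $m\in\mathbb N$ let
\[
\mathcal U_m=\big\{\nu\in\Pt:\ \W\big(\Phi^N(\nu*\N(0,I)),\delta_0\big)>m\ \text{ for some }N\big\}.
\]
The map $\Phi$ is continuous on $\Pac$. Indeed, $K^1$ is Lipschitz. When both marginals converge in $\W$ and the first limit is absolutely continuous, the optimal plans converge weakly to the unique optimal plan of the limits \citep[Proposition~7.1.3 and Theorem~6.2.4]{ags}, and their second moments converge as well. Convolution is also continuous, so $\mathcal U_m$ is open.

To prove density, take $U\sim\nu\in\Pt$ and let $\nu_n$ be the law of $U+x_n\mathbf 1_{G_n}$, where $\mathbb P(G_n)=\epsilon\Lambda^{-2n}$. Then $\W(\nu,\nu_n)\le\sqrt\epsilon\,|x_0|$, and $(\nu_n*\N(0,I))$ carries $(x_n)$. Apply \eqref{eq:carry} $N$ times and restrict the second moment to the event $G_n$ of the resulting representation. This gives
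\[
\liminf_{n\to\infty}\W\big(\Phi^N(\nu_n*\N(0,I)),\delta_0\big)\ge\sqrt\epsilon\,\Lambda^N|x_0| .
\]
Choosing first $N$ and then $n$ large, we obtain $\nu_n\in\mathcal U_m$. Since $\epsilon$ is arbitrary, $\mathcal U_m$ is dense.

The space $\Pt$ is complete, so $\bigcap_m\mathcal U_m$ is a dense $G_\delta$ by Baire's theorem. For $\nu$ in this set, $\W(\rho_k,\pi)$ is unbounded, and so is $\KL{\rho_k}$ by Talagrand's inequality. Finally, $\rho_0=\nu*\N(0,I)$ has a bounded density and a finite second moment, while $\En$ grows at most quadratically. Hence $\KL{\rho_0}<\infty$.
\end{proof}

\end{document}
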